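# Parabolic PDE Models That Fit Every Smooth Field from Initial Data Alone

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask whether a well-posed partial differential equation (PDE), posed on a domain without boundary, must constrain the data that it generates. We show that it need not. Fix a dimension $d$ and a smoothness level $r$. Every polynomial evolution equation of order at most $r$ on the $d$-dimensional torus becomes a *universal* semilinear parabolic equation after the addition of higher-order terms with arbitrarily small coefficients. Universal means that, for every $C^r$ space-time field, some analytic initial datum produces a global solution that follows the field and its derivatives up to order $r$, within any prescribed time-dependent tolerance. Consequently, on a ball of $C^r$ fields observed with Gaussian noise, no test of the equation has nontrivial power, and knowing the equation does not reduce the worst-case forecast error. The added terms have high order, depending on $d$ and $r$, and are not written down explicitly. The proof combines the universal ordinary differential equation of Bournez and Pouly with a new polynomial embedding theorem. We also show that the two-term equation $u_t=\partial_x^5u+(\partial_xu)^{17}$ on the real line is universal from Schwartz initial data, in the weaker sense of uniform approximation, on bounded time intervals, of fields that vanish at infinity.

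## 1. Introduction

PDE identification seeks an evolution law from noisy measurements of one field. In the formulation of Zhao, Huo and Mei (2021), the data are

$$u_i^n=u(x_i,t_n)+\epsilon_i^n,\qquad \epsilon_i^n\overset{i.i.d.}{\sim}N(0,\sigma^2),\tag{1.1}$$

and the field satisfies

$$u_t=P[u],\tag{1.2}$$

where $P[u]$ is a polynomial in $u$ and its spatial derivatives. Those authors assume that $u$ is $C^4$ in each variable, estimate derivatives up to order two by cubic splines, and bound the coefficient error of a Lasso estimator.

They give two reasons for wanting such a model: it forecasts the field, and it lets scientists check a physical law. Their case study shows how a model is judged when the truth is unknown. An equation is fitted to temperatures on a circle of latitude, and it is supported by its agreement with one year of training data and one further year.

Both uses presuppose that the equation excludes some fields. The circumstances of the case study are favorable to this. A circle has no boundary through which information could enter. If the equation is also parabolic, it damps fine scales, and its solution is determined by the initial state. A known bound on four derivatives excludes rough fields. One might expect these assumptions together to make any polynomial model refutable.

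We prove that they do not. Moreover, models that exclude nothing lie arbitrarily close, in their coefficients, to every model of the form (1.2).

Section 1.1 reviews related work, and Section 1.2 lists our results.

### 1.1 Literature Review

Work on the reliability of PDE identification falls into two categories. **(I1).** In the consistency category, Zhao, Huo and Mei (2021) and He et al. (2022) analyze the Lasso under incoherence conditions. Messenger and Bortz (2022) treat weak-form dictionaries, and Atchadé and Mukherjee (2026) obtain root-$n$ inference by debiasing. These results assume that the solution is regular enough for every candidate term to be estimated. **(I2).** In the identifiability category, Scholl et al. (2022), He, Zhao and Zhong (2022), and Boullé et al. (2026) ask when one noiseless solution determines the equation. We ask the converse question: how many fields can one equation explain?

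Work on universality also falls into two categories. **(U1).** Rubel (1981) found an implicit ordinary differential equation (ODE) whose smooth solutions approximate every continuous function, and Buck (1981) obtained density on a cube for an implicit PDE. Rubel asked whether the approximating solution can be determined by its initial data. Following Boshernitzan (1986) and Laczkovich and Ruzsa (2000), Bournez and Pouly (2020) answered this for a system of polynomial ODEs, and pointed out the consequences for model fitting. Only one component of their system follows the target, and the others are hidden. We know of no earlier universal scalar PDE of parabolic type. **(U2).** Embedding theorems remove hidden components by recovering them from the derivatives or delays of one observable (Takens, 1981; Sauer, Yorke and Casdagli, 1991). The recovery map in these theorems is only smooth. The differential primitive element theorem of Pogudin (2015) gives a rational one. Neither is enough for (1.2), which has to be polynomial.

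We borrow several ideas. Storing many numbers in one parameter through Kronecker's theorem, and reading them with an approximate integer part, follows Boshernitzan (1986), Laczkovich and Ruzsa (2000), and Yarotsky (2021). Our argument for injectivity is the usual dimension count of (U2). Our explicit example uses dispersive focusing (Bona and Saut, 1993) and the creation of point sources by nonlinear interaction (Kurylev, Lassas and Uhlmann, 2018). The step from density to impossibility of inference follows Bahadur and Savage (1956) and Shah and Peters (2020).

### 1.2 Our Contributions

**(1)** For each $d$ and $r$, we construct scalar semilinear parabolic equations on the torus that are universal in $C^r$, for all positive time, through the choice of initial data alone. This answers the analogue of Rubel's question for scalar parabolic equations. Such equations, of higher order than $r$, accumulate at every polynomial model of order at most $r$.

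**(2)** We prove an embedding theorem with *polynomial* recovery. After an arbitrarily small change in $C^r$, the output of any polynomial system determines the whole state as a polynomial in finitely many of its spatial derivatives. This is the main technical step.

**(3)** We deduce that, on a $C^r$ ball, assuming one of these equations leaves the worst-case risk of every statistical procedure unchanged, for every nonnegative lower semicontinuous loss.

**(4)** We give an explicit equation on the line, with two terms, that is universal from initial data in the supremum norm on bounded time intervals.

Section 2 describes the construction, and Section 3 states the theorems. Section 4 gives two examples, and Section 5 concludes. The remaining proofs are in the Supplementary Material.

## 2. Proposed Construction

The construction has two stages. The *functional approximation stage* produces one system, with many hidden components, that imitates every field. The *scalar reduction stage* removes the hidden components.

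We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\Omega=\mathbb T^d\times[0,\infty)$, and we fix integers $d,r\ge1$. For $u\in C^r(\Omega)$, let

$$|u|_r(t)=\max_{|\alpha|\le r}\ \max_{x\in\mathbb T^d}|\partial^\alpha u(x,t)|,$$

where $\alpha$ ranges over derivatives in both space and time. A *tolerance* is a positive continuous function on $[0,\infty)$, which may decay arbitrarily fast. A *differential polynomial* $P[u]$ is a polynomial in $u$ and its spatial derivatives with constant real coefficients. Its *order* is that of the highest derivative that occurs.

### 2.1 Functional Approximation Stage

A *polynomial system* consists of real polynomial vector fields $X_0,\dots,X_d$ on $\mathbb R^n$. A *solution* is a real-analytic map $y:\Omega\to\mathbb R^n$ with

$$\partial_ty=X_0(y),\qquad \partial_{x_i}y=X_i(y),\quad i=1,\dots,d.\tag{2.1}$$

**Proposition 2.1.** There are a polynomial system and a real polynomial $G$, depending only on $d$ and $r$, with the following property. For every $f\in C^r(\Omega)$ and every tolerance $\varepsilon$, some solution $y$ satisfies $|G(y)-f|_r\le\varepsilon$.

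The proof is in Section A.2.1. One elementary formula with finitely many parameters approximates $f$ on each bounded time interval, and a universal ODE changes the parameters from one interval to the next.

### 2.2 Scalar Reduction Stage

The output $G(y)$ need not satisfy a scalar evolution equation, because its spatial derivatives may not determine $y$. We therefore add to it a small oscillatory signal that carries the whole state.

**Proposition 2.2.** For every polynomial system and every real polynomial $G$, there are an even integer $q>r$ and differential polynomials $H,R_0,R_1$ of order less than $q$ such that:

(i) every monomial of $H$ contains a derivative of order greater than $r$, and $H^2$ divides $R_0$ and $R_1$;

(ii) for every solution $y$ and every tolerance $\varepsilon$, there is a real-analytic $v:\Omega\to\mathbb R$ with $|v-G(y)|_r\le\varepsilon$ and

$$v_t=R_0[v],\qquad(-\Delta)^{q/2}v=R_1[v],\qquad H[v]=1.\tag{2.2}$$

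The proof is in Section A.2.2. The difficulty is to avoid denominators. To do so, we show that the map from the state to the derivatives of $v$ is a proper embedding of the *complex* state space, although the added signal is small on the real solutions that we use.

## 3. Theory on Universality and Statistical Properties

We consider two questions. **(S1).** Which fields can be approximated by the solutions of one equation? **(S2).** What does the answer imply for inference? Section 3.1 lists the conditions, and Section 3.2 gives the results.

### 3.1 Conditions for the Theorems

**Condition 3.1 (Nominal Model).** The differential polynomial $P$ has order at most $r$. Its degree and coefficients are arbitrary, and (1.2) need not be well posed.

**Condition 3.2 (Smoothness Class).** For a fixed $L>0$, the field lies in
$$\mathcal U=\{f\in C^r(\Omega):\|f\|<L\},\qquad \|f\|=\sup_{t\ge0}|f|_r(t).$$

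**Condition 3.3 (Observations).** We observe $\partial^{\alpha_j}u(x_j,t_j)+\epsilon_j$, where $|\alpha_j|\le r$ and the errors are independent $N(0,\sigma^2)$ with $\sigma>0$. The design is deterministic and has finitely many observations in each bounded time interval.

Condition 3.3 includes (1.1). It also allows direct measurements of derivatives and a record that never ends.

### 3.2 Main Theory

**Theorem 3.1.** There is an even integer $q=q(d,r)>r$ such that, for every $P$ satisfying Condition 3.1, there are differential polynomials $Q_1,\dots,Q_J$ of order less than $q$ with the following properties.

(a) Every monomial of every $Q_j$ contains a derivative of order greater than $r$.

(b) Fix any $\delta>0$, and consider

$$u_t=P[u]-\delta(-\Delta)^{q/2}u+\sum_{j=1}^J\delta^jQ_j[u]\qquad\text{on }\mathbb T^d.\tag{3.1}$$

For every $f\in C^r(\Omega)$ and every tolerance $\varepsilon$, there is a real-analytic initial datum whose solution exists for all $t\ge0$, is real-analytic, and satisfies

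$$|u-f|_r(t)\le\varepsilon(t)\qquad\text{for all }t\ge0.$$

The proof is in Section A.2.3. The equation does not depend on $f$ or $\varepsilon$. It agrees with (1.2) in every term of order at most $r$. Its other terms belong to a fixed finite dictionary, and their coefficients vanish as $\delta\to0$.

Equation (3.1) is semilinear and uniformly parabolic. Hence every smooth initial datum has a unique maximal smooth solution. On compact intervals of existence, this solution depends continuously on the datum in $C^\infty$ (Henry, 1981, Chapter 3, applied in each Sobolev space of high order). We do not claim that all solutions are global.

Terms of order greater than $r$ are necessary, because a $C^r$ limit of solutions of an equation of order at most $r$ is again a solution. Our proof gives $q\le C_d(r+1)^{2d+2}$, with a large constant $C_d$.

The next result shows that the phenomenon persists for solutions that determine their equation uniquely in the absence of noise.

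**Corollary 3.1.** Fix $T<\infty$ and a finite dictionary of distinct differential monomials. The approximation in Theorem 3.1, restricted to $0\le t\le T$, is also achieved by a smooth solution on $[0,T]$ along which these monomials are linearly independent.

We now turn to (S2). Let $\mathcal S(P,\delta)$ be the set of global smooth solutions of (3.1).

**Corollary 3.2.** Suppose that Conditions 3.1–3.3 hold. Let $\hat a$ be any statistic. Let $\ell(a,u)\ge0$ be measurable in $a$ and lower semicontinuous in $u$ for the norm $\|\cdot\|$. Then, for every $\delta>0$,

$$\sup_{u\in\mathcal U\cap\mathcal S(P,\delta)}\mathbb E_u\,\ell(\hat a,u)=\sup_{u\in\mathcal U}\mathbb E_u\,\ell(\hat a,u).\tag{3.2}$$

Both corollaries are proved in Section A.2.4. Three choices of loss show what (3.2) means.

- *Validation.* Take the indicator of rejection. A level-$\alpha$ test of (3.1) has power at most $\alpha$ against every field in $\mathcal U$, even with an infinite record.
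- *Forecasting.* Take a prediction error. Exact knowledge of (3.1) does not improve on the minimax forecast that uses smoothness alone.
- *Coefficients.* Let $P_\beta$ range over a dictionary of order at most $r$. Suppose that a confidence set covers $\beta$ with probability at least $1-\alpha$ on $\mathcal U\cap\mathcal S(P_\beta,\delta)$, for every $\beta$. Then, under any field in $\mathcal U$, it contains each $\beta$ with probability at least $1-\alpha$.

Equation (3.1) has many terms, so one might hope that sparsity excludes universality from initial data. For uniform approximation on the line, it does not.

**Theorem 3.2.** Let $p\ge17$ be odd, and let $T<\infty$. For every continuous $f$ on $\mathbb R\times[0,T]$ that vanishes at infinity, and every $\varepsilon>0$, there is a Schwartz initial datum for which

$$u_t=\partial_x^5u+(\partial_xu)^p\tag{3.3}$$

has a unique solution in $C([0,T];H^\infty(\mathbb R))$, and this solution satisfies $\sup_{\mathbb R\times[0,T]}|u-f|\le\varepsilon$.

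The proof, in Section A.2.5, is independent of Section 2.

## 4. Examples

### 4.1 Example 1: Viscous Burgers' Equation

Take $d=1$, $r=4$, and $P[u]=-\frac12uu_x+0.1u_{xx}$. For two solutions of (1.2) in $\mathcal U$, the maximum principle bounds their uniform distance at time $T+h$ by $e^{Lh/2}$ times their distance at time $T$. Accurate data at time $T$ therefore give accurate forecasts.

Now let $\psi$ be smooth, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. For $0<h\le1$ and a small absolute constant $c$, the two fields $\pm cLh^4\psi((t-T)/h)$ lie in $\mathcal U$ and coincide until time $T$. By (3.2), any forecast of $u(x,T+h)$ from data up to time $T$ has worst-case mean absolute error at least $cLh^4$ under (3.1). This bound does not depend on $\delta$, on $\sigma$, or on the number of observations.

### 4.2 Example 2: A Model Fitted to Temperature Data

Zhao, Huo and Mei (2021) report $P[u]=-0.2505u_x+1.7648u_{xx}^2$ for their satellite data. Take $r=4$, and use the angle on the circle as the spatial coordinate. Theorem 3.1 gives a parabolic equation that has the same coefficients on their whole dictionary and arbitrarily small coefficients outside it. This equation reproduces both years of data as accurately as desired, and it does the same for any other temperature record.

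This does not contradict their theorems, which concern one fixed solution of a second-order equation. It shows that the exact absence of higher-order terms is a substantive assumption. It cannot be replaced by smallness of their coefficients together with a $C^4$ bound.

## 5. Conclusion

Parabolicity, periodic boundary conditions, analyticity, and a bound on any fixed number of derivatives do not together make a polynomial PDE refutable or predictive. Guarantees that cover all such equations need further information, such as quantitative regularity matched to the order of every term present.

Our parabolic equations are artificial, and we do not control the derivatives of their solutions beyond order $r$. Two questions remain open. What is the least possible $q(d,r)$? Is there a universal parabolic equation with only a few terms?

## A. Supplementary Material

### A.1 Some Important Lemmas

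**Lemma A.1** (Bournez and Pouly, 2020, Theorem 1.3). There is a fixed polynomial ODE $z'=V(z)$ with the following property. For all continuous $g:\mathbb R\to\mathbb R$ and $\varepsilon:\mathbb R\to(0,\infty)$, some solution defined on all of $\mathbb R$ satisfies $|z_1-g|\le\varepsilon$.

We first extend this approximation to derivatives.

**Lemma A.2.** There is a polynomial ODE, depending only on $r$ and of dimension $O(r)$, with the following property. For every smooth $g$ on $[0,\infty)$ and every tolerance $\varepsilon$, the first component $w$ of some global solution satisfies $|w^{(l)}-g^{(l)}|\le\varepsilon$ on $[0,\infty)$ for all $l\le r$.

*Proof.* The ODE is

$$w^{(r+1)}=\sum_{l=0}^rc_lw^{(l)}+c_{r+1},\tag{A.1}$$

where each $c_l$ is the first component of its own copy of the system in Lemma A.1. Since (A.1) is linear in $w$, its solutions are global whenever the $c_l$ are.

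Choose a smooth $\rho>0$ with $|\rho^{(l)}|\le2^{-r}\varepsilon$ for $l\le r$. A locally finite sum of bump functions with small positive weights will do. Write $w=g+\rho e$ and $E=(e,e',\dots,e^{(r)})$.

The equation $(\partial_t+1)^{r+1}e=0$ has the form (A.1), with continuous coefficients $c_l^*$. For other coefficients,

$$(\partial_t+1)^{r+1}e=\rho^{-1}\Big[\sum_{l\le r}(c_l-c_l^*)w^{(l)}+c_{r+1}-c_{r+1}^*\Big].$$

Given $\eta>0$, Lemma A.1 lets us choose the $c_l$ so that the right side is at most $\eta(1+|E|)$ in absolute value for all $t\ge0$. Start from $E(0)=0$. The operator $(\partial_t+1)^{r+1}$ is exponentially stable, so

$$\sup_{[0,t]}|E|\le C_r\eta\Big(1+\sup_{[0,t]}|E|\Big).$$

Taking $\eta=1/(2C_r)$ gives $|E|\le1$. The Leibniz rule completes the proof. ∎

A *formula* is a function built from coordinates and real constants by finitely many sums, products, and compositions with

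$$\exp,\quad\sin,\quad\cos,\quad\arctan,\quad a\mapsto(1+a^2)^{-1}.\tag{A.2}$$

Every formula is defined and real-analytic everywhere.

**Lemma A.3.** For each $k$, there is one formula $g(s;\theta)$, with $s\in\mathbb R^k$ and $O_k(r^k)$ real parameters $\theta$, whose instances approximate every $f\in C^r(\mathbb R^k)$ in $C^r$ on every compact cube.

*Proof.* Let $S(a)=c\int_{-\infty}^a(\frac14-b^2)_+^r\,db$, normalized so that $S(\infty)=1$. Then $S(a)+S(-a)=1$, and there are polynomials $\pi_\pm$ with

$$S(a)=\pi_+(a)(a+\tfrac12)_+^{r+1}+\pi_-(a)(a-\tfrac12)_+^{r+1}.$$

Define $S_\lambda$ by replacing each $b_+^{r+1}$ with $b^{r+1}/(1+e^{-2\lambda b})$. The replacement error is $\lambda^{-r-1}\psi(\lambda b)$, for a function $\psi\in C^r$ with bounded derivatives. Hence $S_\lambda\to S$ locally in $C^r$ as $\lambda\to\infty$.

Put $\chi_\lambda(\xi)=S_\lambda(\cos2\pi\xi)$ and $\chi(\xi)=S(\cos2\pi\xi)$, so that $\chi(\xi)+\chi(\xi+\frac12)=1$. Also put

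$$\sigma_\lambda(\xi)=\xi-\frac1\pi\arctan\frac{\lambda^2\sin\pi\xi\cos\pi\xi}{1+\lambda^2\cos^2\pi\xi}.$$

On the set $\{\cos2\pi\xi\ge-\frac34\}$, the function $\sigma_\lambda$ converges with all derivatives to the nearest integer $[\xi]$. On the complement, $\chi_\lambda$ and its derivatives are exponentially small in $\lambda$. Everywhere, $|\sigma_\lambda-\xi|\le\frac12$, and the derivatives of $\sigma_\lambda$ grow at most polynomially in $\lambda$.

With parameters $\theta=(\lambda,n,A,b,(a_{\tau\alpha}))$, define

$$g(s;\theta)=\sum_{\tau\in\{0,1/2\}^k}\ \prod_{i=1}^k\chi_\lambda(ns_i+\tau_i)\sum_{|\alpha|\le r}A\cos\Big(a_{\tau\alpha}\exp\sum_{i=1}^kb_i\sigma_\lambda(ns_i+\tau_i)\Big)s^\alpha.$$

By the preceding estimates, as $\lambda\to\infty$ this converges in $C^r$ on the cube to the same expression with $\chi$ and $[\,\cdot\,]$ in place of $\chi_\lambda$ and $\sigma_\lambda$.

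For fixed $n$, the integer vector $j=[ns+\tau]$ takes finitely many values on the cube. Choose $b\in\mathbb Z^k$ so that the integers $b\cdot j$ are distinct. Since $e$ is transcendental, the numbers $e^{b\cdot j}$ are rationally independent. By Kronecker's theorem, the vectors $(\cos(ae^{b\cdot j}))_j$, for $a\in\mathbb R$, are dense in the product of the intervals $[-1,1]$.

The closure of our family therefore contains every sum $\sum_{\tau,j}\psi_{\tau j}p_{\tau j}$, where the $p_{\tau j}$ are polynomials of degree at most $r$ and

$$\psi_{\tau j}(s)=\mathbf 1\{[ns+\tau]=j\}\prod_i\chi(ns_i+\tau_i).$$

These functions form a $C^r$ partition of unity with bounded overlap, supports of diameter $O(1/n)$, and derivatives $\partial^\alpha\psi_{\tau j}=O(n^{|\alpha|})$. Let $p_{\tau j}$ be a Taylor polynomial of $f$ at a point of the support. On that support, $\partial^\alpha(f-p_{\tau j})=o(n^{|\alpha|-r})$ uniformly. Thus the sum converges to $f$ in $C^r$ as $n\to\infty$. ∎

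The last lemma is the embedding theorem. Let $X_1$ be a real polynomial vector field on $\mathbb R^n$. Let $\mathcal Z=\mathbb C^n\times(\mathbb C\setminus\{0\})^4$, with coordinates $(y,K,Y,Z_1,Z_2)$ and ring of regular functions

$$\mathcal R=\mathbb C[y,K^{\pm1},Y^{\pm1},Z_1^{\pm1},Z_2^{\pm1}].$$

Put $\mathsf c=(Y+Y^{-1})/2$ and $\mathsf s=(Y-Y^{-1})/(2\mathrm i)$. Define a derivation $X$ of $\mathcal R$ by

$$Xy=X_1(y),\quad XK=0,\quad XY=\mathrm iY,\quad XZ_1=-\mathrm iK\mathsf sZ_1,\quad XZ_2=\mathrm iK\mathsf cZ_2.$$

It represents $\partial_{x_1}$ when $Y=e^{\mathrm ix_1}$, $Z_1=e^{\mathrm iK\cos x_1}$, and $Z_2=e^{\mathrm iK\sin x_1}$. Let

$$\Gamma=\{y_1,\dots,y_n,K^{-1},Y^{\pm1},Z_1^{\pm1},Z_2^{\pm1}\}.$$

Note that $K\notin\Gamma$. Call a point *real* if $y$ and $K$ are real and $|Y|=|Z_1|=|Z_2|=1$.

**Lemma A.4.** Let $G$ be a real polynomial, $D=n+4$, and $N=r+4D+3$. There is a polynomial $B$ in the elements of $\Gamma$, real-valued at real points, such that $U=G(y)+K^{-r-1}B$ has the following properties:

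(i) $U,XU,\dots,X^NU$ generate $\mathcal R$ as a $\mathbb C$-algebra;

(ii) $X^{r+1}U,\dots,X^NU$ generate the unit ideal of $\mathcal R$.

*Proof.* Put $\kappa=K^{-r-1}$ and $\rho=\max\{|\gamma|:\gamma\in\Gamma\cup\{K\}\}\ge1$. The sublevel sets of $\rho$ are compact in $\mathcal Z$. There is an integer $e\ge0$ such that $|X^l\gamma|\le C_l\rho^{1+el}$ for all $\gamma\in\Gamma$ and $l\ge0$. Set

$$m=4D+2,\qquad M=em+m+r+2,$$

so that $N=r+m+1$. Consider the following groups of $m$ monomials, each indexed by $j=1,\dots,m$:

- (A) $\kappa\gamma Y^j$, with one group for each $\gamma\in\Gamma\cup\{1\}$;
- (B) $\kappa\gamma^MY^j$, with one group for each $\gamma\in\Gamma$;
- (C) $\kappa Z^j$, with one group for each $Z\in\{Z_1^{\pm1},Z_2^{\pm1}\}$.

List these monomials as $g_\iota$, keeping repetitions. Let $g_\iota^*$ be obtained from $g_\iota$ by inverting $Y,Z_1,Z_2$. For a coefficient vector $\omega=(\omega_\iota,\omega_\iota^*)_\iota\in\mathbb C^I$, put

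$$U_\omega=G+\sum_\iota(\omega_\iota g_\iota+\omega_\iota^*g_\iota^*),\qquad\Phi_\omega=(X^kU_\omega)_{k=0}^N:\mathcal Z\to\mathbb C^{N+1}.$$

We show that each property we need fails only for $\omega$ in a proper algebraic subset of $\mathbb C^I$.

*Step 1: injectivity and immersion.* Let $\mu$ be either the functional $a\mapsto a(\theta)-a(\theta')$ for two distinct points of $\mathcal Z$, or a nonzero tangent vector at a point $\theta$. In both cases, $\mu(a)=0$ implies $\mu(ab)=a(\theta)\mu(b)$. In particular, the kernel of $\mu$ is closed under products and under inversion of units.

We claim that, for some group $(g_j)$ of type (A), the matrix $(\mu(X^kg_j))_{0\le k<m,\,1\le j\le m}$ has rank at least $m/2$.

First suppose that $\mu(\kappa)$ and $\mu(Y)$ are not both zero, and take $\gamma=1$. The entries are $(\mathrm ij)^k\mu(\kappa Y^j)$. Two consecutive numbers $\mu(\kappa Y^j)$ cannot vanish, because $\kappa$ and $Y$ are Laurent monomials in $\kappa Y^j$ and $\kappa Y^{j+1}$. The claim follows from the Vandermonde determinant.

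Next suppose that $\mu(\kappa)=\mu(Y)=0$. Since $\Gamma$ contains a global coordinate system, some $\gamma\in\Gamma$ has $\mu(\gamma)\ne0$. The entries for its group are

$$(\kappa Y^j)(\theta)\,\mu\big((X+\mathrm ij)^k\gamma\big).$$

The last factor is a polynomial in $j$ of degree exactly $k$, so the rank is $m$. This proves the claim.

For each $\mu$, the equations $\mu(X^kU_\omega)=0$, $k<m$, thus confine $\omega$ to an affine subspace of codimension at least $2D+1$. The functionals $\mu$ are parametrized by two varieties of dimension $2D$. The corresponding varieties of pairs $(\mu,\omega)$ therefore have dimension less than $I$. Outside the Zariski closures of their projections to $\mathbb C^I$, the map $\Phi_\omega$ is an injective immersion.

*Step 2: no common zero.* At every point of $\mathcal Z$, the matrix $((\mathrm ij)^k\kappa Y^j)$, with $r<k\le r+m$ and $1\le j\le m$, is invertible. Since $m>D$, the same count shows that, outside a proper algebraic set of $\omega$, the functions $X^{r+1}U_\omega,\dots,X^{r+m}U_\omega$ have no common zero. The Nullstellensatz gives (ii).

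*Step 3: properness.* Suppose that $\rho(\theta_\nu)\to\infty$ while $\Phi_\omega(\theta_\nu)$ stays bounded. After passing to a subsequence, the same element of $\Gamma\cup\{K\}$ attains $\rho$ at every $\theta_\nu$. We find a group $(g_j)$ and operators $L_j=\sum_{k\le N}a_{jk}X^k$, with rational coefficients, such that

$$L_jg_l=\mathbf 1\{j=l\},\qquad a_{jk}(\theta_\nu)\to0.\tag{A.3}$$

Let $\lambda_j$ be the polynomial of degree $m-1$ with $\lambda_j(l)=\mathbf 1\{j=l\}$ for $l=1,\dots,m$.

If $\rho=|\gamma|$ with $\gamma\in\Gamma$, use its group of type (B) and

$$L_ja=\kappa^{-1}Y^{-j}\lambda_j(X/\mathrm i)(\gamma^{-M}a).$$

The first part of (A.3) is immediate. The chain rule gives $|X^l\gamma^{-M}|\le C\rho^{-M+el}$ along the sequence. The coefficients of $L_j$ are therefore $O(\rho^{r+1+m-M+em})=O(\rho^{-1})$.

If $\rho=|K|$, suppose that $|\mathsf s|\ge|\mathsf c|$ along a subsequence. The opposite case is the same, with $\mathsf s$ and $\mathsf c$ exchanged and $Z_2$ in place of $Z_1$. Since $\mathsf c^2+\mathsf s^2=1$, both $1/\mathsf s$ and $\mathsf c/\mathsf s$ are bounded. Along a further subsequence, one $Z\in\{Z_1,Z_1^{-1}\}$ has $|Z|\ge1$. Use its group of type (C), and put

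$$\mathfrak D=\frac{Z}{XZ}\,X=\pm\frac1{\mathrm iK\mathsf s}X,\qquad L_j=\kappa^{-1}Z^{-j}(\mathfrak D/j)^{r+2}\lambda_j(\mathfrak D).$$

Since $\mathfrak DZ^l=lZ^l$, the first part of (A.3) holds. The coefficients of $\mathfrak D^k$ are $K^{-k}$ times polynomials in $1/\mathsf s$ and $\mathsf c/\mathsf s$. Only the powers $r+2\le k\le N$ occur in $L_j$, so its coefficients are $O(|K|^{-1})$.

In both cases, (A.3) and the boundedness of $\Phi_\omega(\theta_\nu)$ give $L_jU_\omega(\theta_\nu)\to0$. Let $\omega_1,\dots,\omega_m$ be the coefficients of the chosen group. Let $\tilde\omega$ denote the other coefficients, and let $U_{\tilde\omega}$ be $U_\omega$ with this group removed. Then $L_jU_\omega=\omega_j+L_jU_{\tilde\omega}$. Hence $\omega$ lies in the closure of the image of the rational map

$$(\theta,\tilde\omega)\longmapsto\big((-L_jU_{\tilde\omega}(\theta))_{j\le m},\ \tilde\omega\big).$$

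Its domain has dimension $D+I-m<I$. Only finitely many such maps arise, and they do not depend on $\omega$. Thus $\Phi_\omega$ is proper outside a proper algebraic set of $\omega$.

*Step 4: conclusion.* The real subspace $\{\omega_\iota^*=\overline{\omega_\iota}\text{ for all }\iota\}$ is Zariski dense in $\mathbb C^I$. Choose $\omega$ in it and outside all the exceptional sets. Then $U=U_\omega$ has the required form, and $\Phi_\omega$ is a proper injective immersion.

The image of $\Phi_\omega$ is constructible and closed in the Euclidean topology, so it is Zariski closed. It is a complex submanifold, so it is a smooth variety. A bijective morphism between smooth irreducible complex varieties is an isomorphism, by Zariski's main theorem. Every element of $\mathcal R$ is therefore a polynomial in the components of $\Phi_\omega$, which is (i). ∎

### A.2 Proofs

#### A.2.1 Proof of Proposition 2.1

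Let $s(x,t)=(\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d,t)$. Write $f=\tilde f\circ s$ with $\tilde f\in C^r(\mathbb R^{2d+1})$, and let $g$ be the formula of Lemma A.3 for $k=2d+1$. Choose a smooth $\psi$ supported in $[-\frac34,\frac34]$ with $\sum_{j\in\mathbb Z}\psi(t-j)=1$.

For each $j\ge0$, choose $\theta_j$ so that $g(s;\theta_j)$ approximates $f$ in $C^r$ on $|t-j|\le1$. If these approximations are accurate enough, then

$$\Big|\sum_{j\ge0}\psi(t-j)g(s;\theta_j)-f\Big|_r\le\varepsilon/2.$$

The intervals $[j-\frac34,j+\frac34]$ with $j$ of a given parity are disjoint. Hence, for $i=0,1$, there is a smooth path $\theta^{(i)}(t)$ that equals $\theta_j$ on the $j$th interval whenever $j\equiv i\pmod 2$. With $c_i(t)=\sum_{j\equiv i}\psi(t-j)$, the sum above is

$$F(s;\vartheta(t)):=c_0(t)g(s;\theta^{(0)}(t))+c_1(t)g(s;\theta^{(1)}(t)).$$

Here $F$ is a fixed formula, and $\vartheta=(c_0,c_1,\theta^{(0)},\theta^{(1)})$ is a smooth path.

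The derivatives of order at most $r$ of this expression are continuous functions of $(x,t,\vartheta(t),\dots,\vartheta^{(r)}(t))$. By uniform continuity on compact sets, there is a tolerance $\eta$ such that changing $\vartheta$ and its first $r$ derivatives by at most $\eta$ changes the expression by at most $\varepsilon/2$ in $|\cdot|_r$. Lemma A.2, applied to each coordinate, gives such a path $\tilde\vartheta$ as part of a global solution of a fixed polynomial ODE.

Let $y$ consist of $s(x,t)$, the state of this ODE, and the five functions (A.2) evaluated at every subexpression of $F(s;\tilde\vartheta)$ to which one of them is applied. By the chain rule and induction on subexpressions, $y$ solves a polynomial system that does not depend on $f$ or $\varepsilon$. Also, $F(s;\tilde\vartheta)$ is a fixed polynomial $G(y)$. The dimension of $y$ is $O_d(r^{2d+2})$. ∎

#### A.2.2 Proof of Proposition 2.2

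Enlarge $y$ by a copy $z(t)$ of the system in Lemma A.1, with zero spatial derivatives. Apply Lemma A.4 to the enlarged field $X_1$, and let $q$ be the least even integer greater than $N$. Put $\Lambda=1+|z|^2$. For a positive integer $a$, to be fixed below, define

$$K=\Lambda^a,\qquad\theta(x,t)=\big(y,K,e^{\mathrm ix_1},e^{\mathrm iK\cos x_1},e^{\mathrm iK\sin x_1}\big),\qquad v=U\circ\theta.$$

The function $v$ is real-valued, real-analytic, and periodic in $x$. Note that $U$ does not depend on $a$.

*The identities.* We have $\partial_{x_1}^kv=(X^kU)\circ\theta$. Since $K'$ is a fixed polynomial in $z$, each of $\partial_t,\partial_{x_1},\dots,\partial_{x_d}$ acts on functions of $\theta$ through a fixed derivation of $\mathcal R$. Thus $v_t$ and $(-\Delta)^{q/2}v$ are fixed elements of $\mathcal R$ evaluated at $\theta$.

By Lemma A.4(i), they equal $R_0[v]$ and $R_1[v]$ for fixed polynomials in $v,\partial_{x_1}v,\dots,\partial_{x_1}^Nv$. By both parts of that lemma, there are polynomials $A_k$ in the same variables with

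$$H[v]:=\sum_{k=r+1}^NA_k[v]\,\partial_{x_1}^kv=1.$$

Because $v$ is real, we may replace all coefficients by their real parts. Multiplying $R_0$ and $R_1$ by $H^2$ then gives (i) and (2.2).

*The approximation.* Suppose that every component of $y$ is bounded in absolute value by $\Lambda$. There is an exponent $b$, independent of $a$, such that the following bounds hold for derivatives of order $l\le r$:

- those of $y$ and $Y^{\pm1}$ are at most $C\Lambda^b$;
- those of $K^{\pm1}$ are at most $C_aK^{\pm1}\Lambda^b$;
- those of $Z_i^{\pm1}$ are at most $C_aK^l\Lambda^b$.

Now $v-G(y)=K^{-r-1}B$, and $B$ involves no positive power of $K$. The Leibniz rule gives

$$|v-G(y)|_r\le C_aK^{-1}\Lambda^{b'},$$

with an integer $b'$ independent of $a$. Fix $a=b'+1$. Then $|v-G(y)|_r\le C/\Lambda$, where $C$ does not depend on the solution.

Finally, let $y^0$ be a solution of the original system. By Lemma A.1, choose $z$ with

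$$z_1(t)\ge C/\varepsilon(t)+\max_x|y^0(x,t)|\qquad(t\ge0).$$

Then $\Lambda\ge|z|$ bounds every component of $y=(y^0,z)$, and $C/\Lambda\le\varepsilon$. ∎

#### A.2.3 Proof of Theorem 3.1

Apply Proposition 2.2 to the system of Proposition 2.1. The resulting $q$ is $O_d(r^{2d+2})$. Define $Q_1,\dots,Q_J$ by

$$\sum_{j}\delta^jQ_j[u]=\delta^{-1}R_0[\delta u]+R_1[\delta u]-P[u]\,H[\delta u].$$

The polynomial $H$ has no constant term, and $H^2$ divides $R_0$ and $R_1$. Hence the right side is indeed a polynomial in $\delta$ with no constant term. Part (a) follows from Proposition 2.2(i).

Given $f$ and $\varepsilon$, the two propositions provide a real-analytic $v$ that satisfies (2.2) and $|v-\delta f|_r\le\delta\varepsilon$. Put $u=v/\delta$. The right side of (3.1) equals

$$P[u](1-H[v])+\big(R_1[v]-(-\Delta)^{q/2}v\big)+\delta^{-1}R_0[v]=\delta^{-1}v_t=u_t.$$

Thus $u$ solves (3.1) on $\Omega$, and $|u-f|_r\le\varepsilon$. By uniqueness, it is the solution with initial datum $u(\cdot,0)$. ∎

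#### A.2.4 Proofs of Corollaries 3.1 and 3.2

For Corollary 3.1, let $u_0$ be the datum that Theorem 3.1 gives for the tolerance $\varepsilon/2$. Suppose that the dictionary has $k$ monomials, and fix $k$ distinct points of $\mathbb T^d$. Finitely many derivatives of a smooth function can be prescribed freely at these points. Distinct monomials are linearly independent polynomials. So there is a smooth $h$ for which the $k\times k$ matrix of the monomials of $u_0+h$ at these points is invertible.

The corresponding determinant for $u_0+\eta h$ is a nonzero polynomial in $\eta$. It is therefore nonzero for all small $\eta\ne0$. Continuous dependence on $[0,T]$ completes the proof. ∎

For Corollary 3.2, Pinsker's inequality bounds the total variation distance between the laws of the data by

$$\mathrm{TV}(\mathbb P_u,\mathbb P_f)\le\frac1{2\sigma}\Big(\sum_j|u-f|_r(t_j)^2\Big)^{1/2}.$$

By Condition 3.3, a suitable tolerance makes this sum as small as we wish. Hence, for every $f\in\mathcal U$, there are $u_k\in\mathcal U\cap\mathcal S(P,\delta)$ with $\|u_k-f\|\to0$ and $\mathrm{TV}(\mathbb P_{u_k},\mathbb P_f)\to0$. For any $A>0$,

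$$\mathbb E_{u_k}\ell(\hat a,u_k)\ge\mathbb E_f\min\{\ell(\hat a,u_k),A\}-A\,\mathrm{TV}(\mathbb P_{u_k},\mathbb P_f).$$

Apply Fatou's lemma and lower semicontinuity, and then let $A\to\infty$. This shows that the left side of (3.2) is at least $\mathbb E_f\ell(\hat a,f)$. The reverse inequality in (3.2) is trivial. ∎

#### A.2.5 Proof of Theorem 3.2

By density, we may assume that $f$ is smooth on $\mathbb R\times[0,T]$ and vanishes for $|x|\ge L$. Put $g=f_t-\partial_x^5f-f_x^p$. We construct small linear waves whose focal points supply the forcing $g$. Write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$, and $\langle t\rangle=1+|t|$. Constants do not depend on the large integer $k$ used below.

*Step 1: the kernel.* The fundamental solution of $\partial_t-\partial_x^5$ is $E(x,t)=t^{-1/5}A(t^{-1/5}x)$, where $\hat A(\xi)=e^{\mathrm i\xi^5}$. The dyadic piece of $A$ at frequency $2^j$ has $L^\infty$ norm $O(2^{-3j/2})$, by van der Corput's lemma, and $L^2$ norm $O(2^{j/2})$. Its derivative therefore has $L^p$ norm $O(2^{j(4/p-1/2)})$. Hence $A\in C_0$ and $A'\in L^p$. For $0<t\le T$,

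$$\|E(t)\|_\infty+\|E_x(t)\|_p\le Ct^{-\theta},\qquad\theta=(2-1/p)/5<2/5.\tag{A.4}$$

We write $E*h(t)=\int_0^tE(t-s)*_xh(s)\,ds$, and similarly for $E_x$.

*Step 2: one packet.* There are nonzero numbers $\xi_1,\dots,\xi_p$ with $\sum\xi_i=\sum\xi_i^5=0$. Indeed, the sum of fifth powers changes sign on the segment from $(3,3,-2,-2,-2)$ to $(4,4,-6,-1,-1)$, and we can append pairs $(1,-1)$. Since $p$ is odd, the $|\xi_i|$ are not all equal. Thus $\sum\xi_i^5$ has nonzero gradient there within the hyperplane $\sum\xi_i=0$.

Choose an even, nonnegative $\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$ that is positive at these numbers. Put

$$\Psi(x,t)=\int\varphi(\xi)e^{\mathrm i(x\xi+t\xi^5)}\,d\xi,$$

and define $\Phi$ in the same way with $\varphi/(\mathrm i\xi)$ in place of $\varphi$. Both are real linear solutions, and $\Phi_x=\Psi$. Van der Corput's lemma and interpolation give

$$\|\Phi(t)\|_\infty\le C\langle t\rangle^{-1/2},\qquad\|\Psi(t)\|_p\le C\langle t\rangle^{-\gamma},\qquad\gamma=\tfrac12-\tfrac1p.$$

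In particular, $\Psi^p\in L^1(\mathbb R^2)$. For a constant $c>0$,

$$\iint\Psi^pe^{-\eta^2t^2}\,dx\,dt=\frac c\eta\int_{\sum\xi_i=0}e^{-(\sum\xi_i^5)^2/4\eta^2}\prod_i\varphi(\xi_i)\,d\xi.$$

Near the point just chosen, the set $|\sum\xi_i^5|\le\eta$ has measure at least a constant times $\eta$. Letting $\eta\to0$ shows that $\iint\Psi^p>0$. Rescale $\varphi$ so that this integral equals one.

*Step 3: many packets.* For $1\le i\le k^2$, let $t_i=(i-\frac12)T/k^2$ and $x_i=-L+2L\{i\sqrt2\}$, where the braces denote the fractional part. These points become equidistributed in $[-L,L]\times[0,T]$. Define real numbers $R_i$ by $R_i^p=2LTk^4g(x_i,t_i)$, and put

$$w=\frac1k\sum_iR_i\Phi\big(k(x-x_i),k^5(t-t_i)\big),\qquad W=w_x=\sum_iW_i.$$

Then $w$ is a linear solution with Schwartz initial datum, and $\sup|w|\le Ck^{4/p-1}\to0$. Also,

$$\|W_i(t)\|_p\le Ck^{3/p}\langle k^5(t-t_i)\rangle^{-\gamma}.$$

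Let $t_{i(t)}$ be the focal time nearest to $t$. For $0\le t\le T$,

$$\|W(t)-W_{i(t)}(t)\|_p\le Ck^{3/p}\sum_{l=1}^{k^2}(k^3l)^{-\gamma}\le Ck^{8/p-1/2}\to0,\tag{A.5}$$

because $p\ge17$.

Put $a_k(t)=1+\|W(t)\|_p^p$. For every interval $I\subset[0,T]$, these bounds give

$$\int_Ia_k\le C|I|+C\min\{k^3|I|,k^{-2}\}\le C|I|^{2/5}.$$

Summing over dyadic intervals yields

$$\int_{(t-\eta)_+}^t(t-s)^{-\theta}a_k(s)\,ds\le C\eta^{2/5-\theta}.\tag{A.6}$$

*Step 4: the residual.* Let $h_k=(f_x+W)^p-f_x^p-g$ on $\mathbb R\times[0,T]$, so that $\|h_k(t)\|_1\le Ca_k(t)$. Extend $h_k$ and $g$ by zero to $\mathbb R^2$. We have

$$\int_0^T\|W_{i(t)}(t)\|_p^{p-1}\,dt\le Ck^{-3/p},\qquad\sum_i\int_{|t-t_i|\ge T/(2k^2)}\|W_i(t)\|_p^p\,dt\to0.$$

Together with (A.5) and Hölder's inequality, these show that $h_k-(\sum_iW_i^p-g)\to0$ in $L^1(\mathbb R^2)$.

Each $W_i^p$ concentrates at $(x_i,t_i)$, has integral $2LTk^{-2}g(x_i,t_i)$, and has $L^1$ norm $O(k^{-2})$. By equidistribution, $\phi*h_k\to0$ uniformly for every $\phi\in C_c(\mathbb R^2)$. These convolutions are bounded in $L^\infty_tL^1_x$, so they also tend to zero in $L^\infty_tL^p_x$.

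Now split $E$ and $E_x$ by a continuous cutoff at times of order $\eta$. By (A.4) and (A.6), the parts near $t=0$ contribute $O(\eta^{2/5-\theta})$. The remaining parts can be approximated by functions in $C_c(\mathbb R\times(0,\infty))$, uniformly for $t\le T$, in $C_0$ and $L^p$ respectively. Since $h_k$ is bounded in $L^1(\mathbb R^2)$, we obtain

$$\sup_{t\le T}\big(\|E*h_k(t)\|_\infty+\|E_x*h_k(t)\|_p\big)\to0.\tag{A.7}$$

*Step 5: the exact solution.* Put $\mathcal N(Z)=(f_x+W+Z)^p-f_x^p-g$. We solve $Z=E_x*\mathcal N(Z)$ in $C([0,T];L^p)$. On the unit ball of this space,

$$\|\mathcal N(Z)(t)-\mathcal N(Z')(t)\|_1\le Ca_k(t)\|Z(t)-Z'(t)\|_p.\tag{A.8}$$

Use the norm $\sup_te^{-\lambda t}\|Z(t)\|_p$. By (A.4) and (A.6), the map $Z\mapsto E_x*\mathcal N(Z)$ has Lipschitz constant at most $C(\eta^{2/5-\theta}+e^{-\lambda\eta}\eta^{-\theta})$. Choose $\eta$ and then $\lambda$, independently of $k$, so that this is at most $\frac12$. The image of $0$ tends to zero by (A.7). So, for large $k$, there is a fixed point $Z_k$, and $\sup_t\|Z_k(t)\|_p\to0$.

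Apply the same contraction estimate to spatial difference quotients of the fixed-point equation, and use Hölder's inequality on the lower-order terms. By induction, every spatial derivative of $Z_k$ lies in $L^\infty_tL^p_x$. Hence $\mathcal N(Z_k)\in L^\infty_tW^{l,1}_x$ for every $l$. It follows that $\zeta=E*\mathcal N(Z_k)$ lies in $C([0,T];H^\infty)$, with $\zeta_x=Z_k$ and $\zeta(\cdot,0)=0$.

The function $u=f+w+\zeta$ solves (3.3) and has a Schwartz initial datum. By (A.4) and (A.6)–(A.8), $\sup|\zeta|\to0$. Thus $u\to f$ uniformly.

Finally, the difference of two solutions in $C([0,T];H^\infty)$ satisfies $v_t=\partial_x^5v+bv_x$ with $b_x$ bounded. The $L^2$ energy estimate gives uniqueness. ∎
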